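# Robust Validation in Polynomial Time: The Exact Price of an Unknown Direction of Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set withstands covariate shifts in an unknown direction if it covers on every slab of probability at least $\delta$. In dimension $d$, order $d$ observations suffice to check this, but the search over directions appears intractable. The tractable alternative is to protect against a whole divergence ball. We determine what lies between these extremes. With a sample size between $d^m$ and $d^{m+1}$, the coverage one can certify efficiently is the worst slab coverage after adjoining one adversarial covariate whose first $2m$ conditional moments are Gaussian. A polynomial-time procedure, valid under every distribution, attains this value whenever the covariates are nearly Gaussian, however the response depends on them. Statistical query procedures and low-order tests cannot exceed it on any such distribution, or on any distribution with log-concave covariates. In particular, below $d^3$ observations, protecting against slabs costs exactly as much as protecting against all shifts of the same size.

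*Keywords:* Conformal inference, Distribution shift, Worst slab coverage, Statistical-computational tradeoffs, Moment problems

## 1 Introduction

Validation protects a predictor only against failures that we can find or rule out. Cauchois, Gupta, Ali, and Duchi [3] show how to make conformal prediction sets valid over a divergence ball around the training population. They propose to choose its radius just large enough to cover every sizable slab of the covariate space. They also observe that finding the worst slab seems intractable in high dimension, and they name the appropriate level of robustness as their main open question. We answer this question for slab shifts, and show that the answer is set by computation.

Formally, we observe $(X_i,Y_i)_{i=1}^n$ drawn i.i.d. from $Q_0$ on $\mathbb R^d\times\mathcal Y$. Let $\mathcal I$ be either the bounded closed intervals or the half-lines $[t,\infty)$. Let $\mathcal R$ consist of the sets $\{x:v^Tx\in I\}$ with $v\in\mathbb R^d$ and $I\in\mathcal I$. These are slabs and halfspaces, respectively. We say "slab" for both unless the distinction matters. For fixed $\delta\in(0,1)$, the *worst coverage* of a prediction set $C$ is

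$$
\mathrm{WC}(C;Q)=\inf\{Q(Y\in C(X)\mid X\in R):R\in\mathcal R,\ Q(X\in R)\ge\delta\}.\tag{1}
$$

If $C$ is random, it is independent of the test point and we average over it.

We seek lower bounds on (1) that hold under every distribution and are as large as possible under the actual one. We define quantities $\mathrm{WC}_1\le\mathrm{WC}_2\le\cdots\le\mathrm{WC}$ and prove two matching results for each fixed $m$ as $d\to\infty$.

1. With $n\gtrsim d^m\log d$, a polynomial-time procedure certifies $\mathrm{WC}_m(C;Q_0)$ to any fixed accuracy, for every $Q_0$ with nearly Gaussian covariates (Theorem 1).
2. With $n\le d^{m+1-\kappa}$ for some $\kappa>0$, statistical query procedures and low-order tests cannot certify more. This holds for each such $Q_0$, and for each $Q_0$ with log-concave covariates (Theorem 2).

Neither result assumes anything about $Y\mid X$. Both concern individual distributions, rather than the worst case over a class.

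### 1.1 Background: two ways to cover every slab

Given a score $S=s(X,Y)$, let $C^{(q)}(x)=\{y:s(x,y)\le q\}$. Slabs have VC dimension $O(d)$, so exhaustive search nearly finds the best threshold $q$ once $n\gg d$ [1].

The second method ignores the geometry. Conditioning on an event of probability at least $\delta$ gives a likelihood ratio of at most $1/\delta$. In terms of the Rényi divergence $D_\infty$,

$$
\mathrm{WC}(C;Q_0)\ge\inf\{Q(Y\in C(X)):D_\infty(Q\|Q_0)\le\log(1/\delta)\}.\tag{2}
$$

For a $D_\infty$ ball of radius $\rho$, the robust conformal construction of [3] uses the $(1-\alpha e^{-\rho})$-quantile of the scores. The radius $\log(1/\delta)$ therefore always gives coverage $1-\alpha$ on slabs. The question is how much of this radius an efficient procedure can save.

### 1.2 Related work

Worst slab coverage was introduced in [4] and is now a standard diagnostic, usually evaluated along random directions [22]. Cauchois et al. [3] offer two substitutes for exhaustive search. Sampling directions gives coverage for most directions. Estimating a single direction is consistent under a stochastic dominance condition. Barber et al. [1] characterize what is possible statistically, without regard to computation.

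The closest computational results come from learning theory. Hsu, Huang, and Juba [13] give an approximation scheme for auditing homogeneous halfspaces under Gaussian covariates, and prove cryptographic hardness at vanishing accuracy; see also [14]. Testable learning [12, 20] uses moment matching to obtain guarantees that are sound under every distribution, at cost $d^{\mathrm{poly}(1/\varepsilon)}$. Diakonikolas et al. [9] prove statistical query lower bounds of the same form. These results are worst-case over the labels and leave the constants in the exponent open. They therefore do not say what a given sample size buys on a given distribution. Li [18] studies the limits of moment certificates for slab masses through the Christoffel function.

We build on several existing ideas. Hiding a moment-matching law, such as a Gauss–Hermite rule, in a random direction is due to Diakonikolas, Kane, and Stewart [10]. The threshold $d^{k/2}$ for detecting a $k$th moment appears in [5, 11]. Our procedure grows a subspace from conditional moments, as in [7, 8], and its analysis adapts the potential of Jones [15]. We pass from correlations to lower bounds as in Brennan et al. [2], and treat random projections as in Diaconis and Freedman [6]. What is new, to our knowledge, is the quantity $\mathrm{WC}_m$ and the proof that upper and lower bounds meet at it, distribution by distribution.

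### 1.3 A motivating example

Let $X$ be Gaussian, let $S$ be continuous and independent of $X$, and take $\alpha=\delta=.1$. No covariate shift affects coverage here, so the ideal threshold has marginal miscoverage $.1$. A procedure that is valid on slabs under every distribution must also establish that no bad slab exists. Our results give the following limits as $d\to\infty$.

| Procedure | Sample size | Marginal miscoverage |
|---|---|---|
| Exhaustive search | $n\gg d$ | $.1$ |
| Any valid statistical query threshold | $n\le d^{3-\kappa}$ | at most $.0100$ |
| Any valid statistical query threshold | $n\le d^{5-\kappa}$ | at most $.0111$ |
| Any valid statistical query threshold | $n\le d^{11-\kappa}$ | at most $.0146$ |

To see the obstruction, suppose that along some direction the uncovered points lie just inside $\pm1$, while most covered points lie just outside. One slab then holds nearly all the errors. A small amount of distant mass makes the first five moments of both groups exactly Gaussian. Only the sixth moment reveals the direction, and detecting it takes about $d^3$ observations.

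## 2 Coverage against a phantom covariate

The example suggests that validation must allow for one extra covariate about which only low moments are known.

### 2.1 The phantom worst coverage

We say a variable has *Gaussian moments to order $k$* if its first $k$ moments equal those of $N(0,1)$.

**Definition 1.** An *$m$-phantom* is a real variable $Z$, defined jointly with $(X,Y)\sim Q_0$, that has Gaussian moments to order $2m$ conditionally on $(X,Y)$. A *phantom slab* is an event $F=\{u^TX+\sigma Z\in I\}$ with $u\in\mathbb R^d$, $\sigma\ge0$ and $I\in\mathcal I$. Set

$$
\mathrm{WC}_m(C;Q_0)=\inf\{\mathbb P(Y\in C(X)\mid F):\mathbb P(F)\ge\delta\},\tag{3}
$$

where the infimum is over all $m$-phantoms and all their slabs.

This quantity increases with $m$, lies between the two sides of (2), and is invariant under invertible affine maps of $X$. The phantom may depend on $Y$. Thus (3) includes shifts that change the law of $Y\mid X$, although (1) does not.

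### 2.2 Characterizing and bounding the phantom coverage

For $m\ge2$, let $w_m$ be the largest total weight of two consecutive nodes in the $m$-point Gauss–Hermite rule for $N(0,1)$. For example, $w_2=1$, $w_4=(3+\sqrt6)/6$ and $w_{10}\approx.689$. Let $\Delta_m$ be the supremum of $\nu_1(I)-\nu_0(I)$ over closed intervals $I$ and laws $\nu_0,\nu_1$ with Gaussian moments to order $2m$.

**Proposition 1.**

(i) For slabs with $m\le2$, and for halfspaces with $m=1$, $\mathrm{WC}_m(C;Q_0)$ equals the right side of (2).

For (ii) and (iii), take slabs and a nonrandom $C$. Write $a=Q_0(Y\notin C(X))$ and $\mathsf M_m=1-\mathrm{WC}_m(C;Q_0)$.

(ii) For every $Q_0$ and $m\ge2$, we have $\mathsf M_m\ge\min\{1,w_ma/\delta\}$. If $\delta\le1/6$, then also
$$\mathsf M_m\ge\min\Big\{1,\ a+\frac{a(1-a)}{\delta\sqrt{m+2}}\Big\}.$$

(iii) If $X$ is Gaussian and independent of $\{Y\notin C(X)\}$, then $\mathsf M_m\le a+a(1-a)\Delta_m/\delta$.

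(iv) We have $\Delta_3<1$ and $\Delta_m=O(m^{-1/2})$.

The proof is in Appendix A.2.

## 3 Procedures for certifying coverage in every direction

Let $\gamma$ be the standard Gaussian measure. The following condition is needed only for sharpness. Validity will require no assumptions.

**Assumption 1** (Nearly Gaussian covariates). The law of $X$ has a density $f$ with respect to $\gamma$, and $\int f^2d\gamma\le K$.

This allows Gaussians conditioned on any event of probability at least $1/K$, and Gaussian location mixtures with bounded means.

### 3.1 Finding the directions that matter

The procedure searches for a subspace $V$ of bounded dimension with the following property: given the projection $\Pi_VX$ and the error indicator $B=1\{Y\notin C(X)\}$, every orthogonal direction has nearly Gaussian moments. All those directions can then be replaced by one phantom.

Let $h_k$ be the orthonormal Hermite polynomials. For $x$ in a subspace $W$, let $H_k(x)$ be the symmetric tensor on $W$ satisfying $\langle H_k(x),w^{\otimes k}\rangle=h_k(w^Tx)$ for all unit $w\in W$. We view $k$-tensors as $d^{\lceil k/2\rceil}\times d^{\lfloor k/2\rfloor}$ matrices, and write $L[w]$ for the contraction of $L$ with $w$ in its first index.

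> **Algorithm 1: Phantom validation**
>
> **Input:** a sample $(X_i,B_i)$, an accuracy $\varepsilon$, and constants $\tau,\theta,\Lambda,t_\star$ (set in Appendix B).
>
> **Initialize:** $V=\{0\}$.
>
> **Repeat** at most $t_\star$ times, each time with the empirical law $\hat P$ of a fresh batch and with $W=V^\perp$:
>
> 1. In an orthonormal basis of $V$, divide $[-\Lambda,\Lambda]^{\dim V}$ into equal cubes of diameter at most $\tau$. An *inner cell* $A$ specifies a cube containing $\Pi_VX$ and a value $b_A$ of $B$. Let $c_A$ be the cube's center and $\gamma(A)$ its Gaussian measure. Two *outer cells*, one for each value of $B$, hold the remaining points and have $c_A=0$.
> 2. For each inner cell and $1\le k\le2m$, form $\hat\Theta_{A,k}=\hat P[1_AH_k(\Pi_WX)]$. Delete its singular values that are at most $\theta$ to obtain $L_{A,k}$.
> 3. Over unit $w\in W$, maximize the quadratic form
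> $$\mathcal E(w)=\sum_{A\text{ inner}}\sum_{k=1}^{2m}\|L_{A,k}[w]\|_F^2/\gamma(A).$$
> If the maximum exceeds $\tau^2$, add a maximizer to $V$. Otherwise, halt the loop.
>
> If the loop halted and the outer cells have $\hat P$-mass at most $\tau$, let $U$ be the value of problem (4), rounded up by at most $\varepsilon/4$. Otherwise, let $U=\min\{1,\hat P(B=1)/\delta\}$.
>
> **Return:** $\widehat{\mathrm{WC}}=1-U-\varepsilon/2$.

The final problem is

$$
\sup\ \frac{\mathbb P(T\in I,\ b_A=1)}{\max\{\mathbb P(T\in I),\delta\}},\qquad T=u^Tc_A+\|u\|E+\sigma Z.\tag{4}
$$

The supremum is over $u\in V$, $\sigma\ge0$, $I\in\mathcal I$, and joint laws of $(A,E,Z)$. The cell $A$ must follow $\hat P$, the rounding error must satisfy $|E|\le\tau$, and $Z$ must have Gaussian moments to order $2m$ given $A$. The size of this problem does not depend on $d$ or $n$.

### 3.2 Achieving the phantom coverage

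**Theorem 1.** Fix $m,K,\delta$ and $\varepsilon$. There is a constant $c_0$ such that, for large $d$ and $n\ge c_0d^m\log d$, Algorithm 1 uses $O(d^{3m}\log d)$ arithmetic operations and satisfies the following for every fixed $C$.

(a) For every $Q_0$, $\ \widehat{\mathrm{WC}}\le\mathrm{WC}(C;Q_0)$ with probability at least $1-d^{-2}$.

(b) Under Assumption 1, $\ \widehat{\mathrm{WC}}\ge\mathrm{WC}_m(C;Q_0)-\varepsilon$ with probability at least $1-d^{-2}$.

If we first standardize the covariates using a separate batch, then (a) still holds, and (b) holds for every nondegenerate Gaussian $X$ with unknown mean and covariance.

To select a threshold, define

$$q_m(\alpha)=\inf\{q:\mathrm{WC}_m(C^{(q)};Q_0)\ge1-\alpha\}.$$

**Corollary 1.** Fix $0<\varepsilon<\alpha<1$. From $O(d^m\log d)$ observations, one can compute in polynomial time a threshold $\hat q$ such that, for every $Q_0$, $\mathrm{WC}(C^{(\hat q)};Q_0)\ge1-\alpha$ with probability at least $1-1/d$ over the sample. For the distributions covered by Theorem 1(b), $\hat q\le q_m(\alpha-\varepsilon)$ with the same probability.

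Appendix B contains both proofs.

## 4 Limits of efficient validation

The converse holds for a much larger class of covariates. Fix $K$ and a sequence $\omega_d\to0$.

**Assumption 2** (Diffuse covariates). After an invertible affine map, $\|u^TX\|_{L^p}\le Kp$ for all unit $u$ and $p\ge1$, and $\mathbb E\big|\|X\|/\sqrt d-1\big|\le\omega_d$.

Assumption 1 implies this condition, with another $K$, by Cauchy–Schwarz. Independent, standardized, uniformly subexponential coordinates satisfy it. So does every log-concave density. In isotropic position, its marginals are uniformly subexponential by Borell's lemma, and $\|X\|/\sqrt d\to1$ in probability, uniformly, by Klartag's thin shell theorem [17].

### 4.1 Phantoms cannot be ruled out

We use two standard models of efficient inference. Write $Q\psi=\mathbb E_Q[\psi(X,Y)]$.

- A *statistical query procedure* [16] with sample size $n$ adaptively chooses functions $\psi$ with $|\psi|\le1$. An oracle returns each $Q\psi$ to within $n^{-1/2}$. The procedure may be randomized, and its guarantees must hold for every such oracle.
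- A statistic of $n$ observations has *order $D$* if it is a sum of square-integrable terms, each involving at most $D$ observations [2]. This includes polynomials of degree $D$ in arbitrary features of the observations.

**Theorem 2.** Fix $m,\delta,\varepsilon$ and $\kappa\in(0,1)$, and put $c=\kappa/(4m+4)$. Let $d$ be large enough in terms of these constants, $K$ and $(\omega_d)$, and let $n\le d^{m+1-\kappa}$. For every $Q_0$ satisfying Assumption 2 and every possibly random $C$, there is a prior $\pi$ on distributions $Q$ with the following properties.

(a) Every $Q$ drawn from $\pi$ satisfies $\mathrm{WC}(C;Q)\le\mathrm{WC}_m(C;Q_0)+\varepsilon$.

(b) For every $|\psi|\le1$, $\ \pi(|Q\psi-Q_0\psi|>n^{-1/2})\le e^{-2d^c}$.

(c) Every statistic $G$ of order at most $d^c$ satisfies
$$|\mathbb E_\pi\mathbb E_{Q^n}G-\mathbb E_{Q_0^n}G|\le d^{-c}\,\mathrm{Var}_{Q_0^n}(G)^{1/2}.$$

A valid certificate exceeding $\mathrm{WC}_m+\varepsilon$ would distinguish $Q_0$ from these alternatives. Part (c) shows that low-order statistics do not separate them. For statistical queries, we obtain a statement about arbitrary prediction sets.

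**Corollary 2.** In the setting of Theorem 2, consider a procedure making at most $e^{d^c}$ queries, and run it on $Q_0$ with exact answers.

(a) Suppose that under every distribution, its output covers each slab of mass at least $\delta$ at level $1-\alpha$, on average over its randomness. Then its output $\hat C$ on $Q_0$ satisfies $\mathrm{WC}_m(\hat C;Q_0)\ge1-\alpha-\varepsilon-e^{-d^c}$.

(b) Suppose it outputs a threshold that, under every $Q$, satisfies $\mathrm{WC}(C^{(\hat q)};Q)\ge1-\alpha$ with probability at least $1-\beta$. Then on $Q_0$, $\ \hat q\ge q_m(\alpha+\varepsilon)$ with probability at least $1-\beta-e^{-d^c}$.

Take $m=2$ and apply Proposition 1(i). With $n\le d^{3-\kappa}$, any such procedure that is valid on slabs is asymptotically valid on the entire Rényi ball around $Q_0$, including shifts of $Y\mid X$.

Larger samples do eventually recover the true worst coverage.

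**Proposition 2.** Under Assumption 2, uniformly in $C$ and $Q_0$ as $d\to\infty$,
$$0\le\mathrm{WC}(C;Q_0)-\mathrm{WC}_m(C;Q_0)\le2\Delta_m/\delta+o(1).$$

We prove these three results in Appendix C.

### 4.2 The resulting level of robustness

Corollaries 1 and 2 identify $q_m(\alpha)$ as the best efficient threshold when $d^m\log d\ll n\le d^{m+1-\kappa}$. For continuous scores, this is the robust conformal threshold with radius

$$\rho_m=\log\frac{\alpha}{Q_0(S>q_m(\alpha))}.$$

At this threshold $\mathsf M_m=\alpha$. For slabs with $\delta\le1/6$, Proposition 1 therefore gives, for every $Q_0$,

$$
\rho_1=\rho_2=\log\frac1\delta,\qquad e^{\rho_m}\ge\max\Big\{\frac{w_m}{\delta},\ 1+\frac{1-\alpha}{\delta\sqrt{m+2}}\Big\}\quad(m\ge2).
$$

The bound $w_m/\delta$ yields the table in Section 1.3. In that example we also have $e^{\rho_m}\le1+\Delta_m/\delta$. So for $\delta<1-\Delta_3$, the first saving over the full ball occurs exactly at $n=d^{3+o(1)}$. After that, $e^{\rho_m}-1$ has order $1/(\delta\sqrt m)$, where $m=\lfloor\log n/\log d\rfloor$. Exhaustive search reaches radius $o(1)$ as soon as $n\gg d$.

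## 5 Discussion and conclusions

Divergence balls are often criticized for containing unrealistic shifts. Our results show that some of those shifts are forced on any efficient, distribution-free method that guards against a single unknown direction, and Definition 1 says which ones.

The results have three limitations. First, the lower bounds are unconditional but concern the two models of Section 4.1, rather than all polynomial-time algorithms. Algorithm 1 works directly with samples, and we do not claim that it can be simulated by queries of tolerance $n^{-1/2}$. Second, $m$ and $\varepsilon$ are fixed as $d$ grows, and the constants in Algorithm 1 are too large for practical use. Third, for slabs with $m\ge3$ and halfspaces with $m\ge2$, we prove attainability only for nearly Gaussian covariates. Whether other log-concave designs carry an additional cost remains open.

---

## Appendix A. Proofs of results on phantom coverage

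Throughout the appendices, $\ell(x,y)=\mathbb P(y\notin C(x))$ and $\mathsf M_m=1-\mathrm{WC}_m(C;Q_0)$. We enlarge probability spaces as needed. For an event $F$, put

$$\Psi(F)=\frac{\mathbb E[\ell(X,Y)1_F]}{\max\{\mathbb P(F),\delta\}}.$$

On $0\le b\le p$, the function $b/\max\{p,\delta\}$ is $1/\delta$-Lipschitz in each argument. Hence

$$\text{changing }\mathbb E[\ell1_F]\text{ and }\mathbb P(F)\text{ by at most }\eta\text{ changes }\Psi\text{ by at most }2\eta/\delta.\tag{5}$$

### A.1 Repairing and smoothing phantoms

Implicit constants in this subsection depend only on $m$.

**Lemma 1.** Let $k\le2m+1$ and let $\omega$ be a random element. Put $e_j=\mathbb E[h_j(Z)\mid\omega]$ and $|e|=\sum_{j=1}^k|e_j|$. We can give $Z$ Gaussian conditional moments to order $k$ by replacing it, with conditional probability $O(|e|)$, by a draw from a law whose density with respect to $N(0,1)$ is at most $2$.

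*Proof.* The Gram matrix of $h_0,\dots,h_k$ in $L^2([-1,1],\gamma)$ is invertible. So there are functions $\xi_1,\dots,\xi_k$, bounded by some constant $c_1$, with $\int\xi_jh_i\,d\gamma=1\{i=j\}$ for $0\le i\le k$. If $e\ne0$, use the replacement density $1-\sum_je_j\xi_j/(c_1|e|)$ with probability $t=c_1|e|/(1+c_1|e|)$. The new conditional mean of $h_j$ is $(1-t)e_j-te_j/(c_1|e|)=0$. ∎

Call an event $F$ *admissible* if there are $u$, $I\in\mathcal I$ and $Z$ satisfying two conditions:

- Given $(X,Y)$, the variable $Z$ has Gaussian moments to order $2m-1$, and its $2m$th moment is at most the Gaussian one.
- $\{u^TX+Z\in\operatorname{int}I\}\subset F\subset\{u^TX+Z\in I\}$.

**Lemma 2.**

(a) For small $\eta>0$ there is $\Gamma=\Gamma(m,\eta)\ge1$ with the following property. Every admissible event differs, with probability $O(\eta)$, from an event $\{u^TX+Z'\in I'\}$ with $I'\in\mathcal I$. Given $(X,Y)$, the variable $Z'$ has Gaussian moments to order $2m+1$ and density at most $\Gamma$ with respect to $N(0,1)$.

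(b) $\mathsf M_m$ equals the supremum of $\Psi$ over admissible events. It also equals the supremum of $\Psi$ over phantom slabs of arbitrary mass.

*Proof.* (a) All moments and densities are conditional on $(X,Y)$.

*Smoothing.* On $F^c$, move $Z$ by $2\eta$ in a direction that takes $u^TX+Z$ away from $I$. Then, in all cases, add an independent uniform variable on $[-\eta,\eta]$. Call the result $Z_1$, and let $I'$ be the closed $\eta$-neighborhood of $I$. Almost surely, $F=\{u^TX+Z_1\in I'\}$. The first $2m$ moments have changed by $O(\eta)$, and $Z_1$ has Lebesgue density at most $1/(2\eta)$.

*Truncation.* If $|Z_1|>1/\eta$, replace it by a fresh uniform variable on $[-\eta,\eta]$. This happens with probability $O(\eta^2)$. Let $s_k$ be the resulting moments and $s_k^\gamma$ the Gaussian ones. The bounded $2m$th moment gives

$$|s_k-s_k^\gamma|=O(\eta)\ \ (k<2m),\qquad s_{2m}\le s^\gamma_{2m}+O(\eta),\qquad|s_{2m+1}|=O(1/\eta).$$

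*The top two moments.* Put $z_0=\eta^{-3}$ and $\lambda=(s_{2m}^\gamma-s_{2m})_++\eta$. Let $a_k$ be the $k$th moment of the uniform law on $[z_0,z_0+1]$. Replace the variable by a uniform draw from $\pm[z_0,z_0+1]$ with respective probabilities

$$p_\pm=\frac12\Big(\frac{\lambda}{a_{2m}}\mp\frac{s_{2m+1}}{a_{2m+1}}\Big).$$

These are nonnegative for small $\eta$, because $a_{2m+1}\ge z_0a_{2m}$. Their sum is $p=O(\eta^6)$. Moments below order $2m$ change by $O(1/z_0)$. The next two become $(1-p)s_{2m}+\lambda$ and $-ps_{2m+1}$.

All $2m+1$ moments are now within $O(\eta)$ of the Gaussian ones. The support and Lebesgue density are bounded in terms of $\eta$. Lemma 1 completes the construction.

(b) A phantom slab with $\sigma>0$ is admissible after rescaling. One with $\sigma=0$ is the almost sure limit, as $t\downarrow0$, of $\{u^TX+tZ\in I_t\}$, where $I_t$ is the closed $\sqrt t$-neighborhood of $I$. It therefore suffices to show $\Psi(F)\le\mathsf M_m$ for admissible $F$.

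By (a) and (5), we may assume that $F$ is a phantom slab and that $u^TX+Z$ has no atoms. If $\mathbb P(F)<\delta$, widen the interval until the probability equals $\delta$. This does not decrease $\Psi$, and the resulting event is feasible in (3). ∎

### A.2 Proof of Proposition 1

(i) Suppose $dQ/dQ_0\le1/\delta$. Let $F$ have conditional probability $\delta\,dQ/dQ_0$ given $(X,Y)$, so that $\Psi(F)=Q\ell$. For slabs, take $u=0$, $I=[-1,1]$ and an independent uniform sign $Z$. Then $Z$ always lies on the boundary of $I$, so $F$ is admissible for $m\le2$. For halfspaces and $m=1$, take $Z=0$ and $I=[0,\infty)$. Lemma 2(b) gives $\mathsf M_m\ge Q\ell$. Conversely, conditioning on any event of probability at least $\delta$ gives a law in the ball.

(ii) Let $Z$ follow the $m$-point Gauss–Hermite rule, independently of the data. The rule is exact to degree $2m-1$. It underestimates the $2m$th moment because $h_m^2$ vanishes at its nodes. Let $I$ join two consecutive nodes of total weight $w_m$. Then $F=\{Z\in I,B=1\}$ is admissible, and $\Psi(F)=\min\{1,w_ma/\delta\}$.

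For the second bound, use the $N$-point rule with $N$ odd and $\max\{m,3\}\le N\le m+2$. Its weight at zero is $\lambda=(N-1)!!/N!!\in[N^{-1/2},2/3]$. If $a\lambda\ge\delta$, the admissible event $\{Z=0,B=1\}$ has $\Psi=1$.

Otherwise, $0<\delta-a\lambda\le1/6\le\mathbb P(Z>0)$. Choose $t>0$ and an event $F'$, independent of the data and of probability $\delta-a\lambda$, with $\{0<Z<t\}\subset F'\subset\{0<Z\le t\}$. The event $F=F'\cup\{Z=0,B=1\}$ is admissible, has probability $\delta$, and satisfies $\Psi(F)=a+a(1-a)\lambda/\delta$.

(iii) Standardize $X$ and scale so that $\|u\|^2+\sigma^2=1$. By binomial expansion, the law $\nu_b$ of $u^TX+\sigma Z$ given $B=b$ has Gaussian moments to order $2m$. For the corresponding slab $F$,

$$\mathbb P(F,B=1)-a\mathbb P(F)=a(1-a)\big(\nu_1(I)-\nu_0(I)\big)\le a(1-a)\Delta_m.$$

Divide by $\mathbb P(F)\ge\delta$.

(iv) Let $\nu$ have Gaussian moments to order $2m$. By Taylor's theorem, its characteristic function differs from $e^{-t^2/2}$ by at most $2(t^2/2)^m/m!\le2(et^2/2m)^m$. Esseen's smoothing inequality with cutoff $\sqrt{2m/e}$ bounds its Kolmogorov distance from $N(0,1)$ by $O(m^{-1/2})$.

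Suppose $\Delta_3=1$, and pass to weak limits along a maximizing sequence. We obtain endpoints $s\le t$, possibly infinite, and laws with Gaussian moments to order five such that $\nu_1([s,t])=1$ and $\nu_0((s,t))=0$. Let $p(z)=(z-s)(t-z)$, omitting factors with infinite endpoints. For every polynomial $q$ of degree at most one,

$$0\le\int pq^2\,d\nu_1=\int pq^2\,d\gamma=\int pq^2\,d\nu_0\le0.$$

Such squares span the quadratics, so $\int p^2d\gamma=0$. This is a contradiction. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Choose the constants in the following order.

1. Take $\tau$ small in terms of $m,K,\delta,\varepsilon$, and set $t_\star=\lfloor4^{m+1}K/\tau^2\rfloor+1$.
2. Take $\Lambda$ with $(2Kt_\star e^{-\Lambda^2/2})^{1/2}\le\tau/2$.
3. For $\dim V\le t_\star$, there are at most $J$ inner cells, each with $\gamma(A)\ge\gamma_0>0$, where $J$ and $\gamma_0$ are constants. Set $\theta=\tau/J$.
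4. Take $0<\eta\le\theta/2$ with $(2mJ/\gamma_0)^{1/2}\,2\eta\sqrt K/\theta\le\tau/2$.
5. Use batches of size $N=\lceil c_2d^m\log d\rceil$ for a large constant $c_2$.

Let $P$ be the law of $(X,B)$.

### B.1 Validity

By the VC inequality, with probability $1-O(d^{-3})$, every batch estimates $P(X\in R)$ and $P(X\in R,B=1)$ to within $\tau$, simultaneously for all $R\in\mathcal R$. This includes $R=\mathbb R^d$, so the fallback value of $U$ gives a valid output.

Suppose instead that the algorithm solves (4). For every unit $w\in W$ and $1\le k\le2m$, Cauchy–Schwarz and $\sum_A\gamma(A)\le2$ give

$$
\sum_{A\text{ inner}}\big|\hat P[1_Ah_k(w^TX)]\big|\le\sum_{A\text{ inner}}\big(\|L_{A,k}[w]\|_F+\theta\big)\le\sqrt{2\mathcal E(w)}+J\theta\le3\tau.\tag{6}
$$

Fix a slab $\{v^Tx\in I\}$ of $P$-mass at least $\delta$. Write $v=u+\sigma w$ with $u\in V$, $\sigma\ge0$ and unit $w\in W$. Draw $(X,B)\sim\hat P$ and let $A$ be its cell. On inner cells, $u^TX=u^Tc_A+\|u\|E$ with $|E|\le\tau$.

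On each inner cell, apply Lemma 1 to $w^TX$ to obtain $Z$. On outer cells, take $E=0$ and $Z$ standard Gaussian. This is feasible for (4). By (6), $T=v^TX$ except with probability $O(\tau)$. By (5), the slab's true miscoverage is at most $U+O(\tau/\delta)\le U+\varepsilon/2$. This proves part (a).

### B.2 Estimating the tensors

From now on, Assumption 1 holds. In each round, condition on the earlier batches, which fixes $V$. We claim that with probability $1-O(d^{-3})$,

$$
\|\hat\Theta_{A,k}-\Theta_{A,k}\|_{\rm op}\le\eta\quad\text{for all inner }A\text{ and }k\le2m,\tag{7}
$$

where $\Theta_{A,k}=P[1_AH_k(\Pi_WX)]$.

Write $H=H_k(\Pi_WX)$. For any tensor $M$, Hermite orthogonality gives $\mathbb E_\gamma\langle M,H\rangle^2\le\|M\|_F^2$. Gaussian hypercontractivity [19] states that $\|q\|_{L^p}\le(p-1)^{k/2}\|q\|_{L^2}$ for polynomials $q$ of degree $k$ and $p\ge2$. Thus, for a unit vector $a$, summing over the at most $d^m$ columns gives

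$$\mathbb E_P\|a^TH\|^2\le\sqrt K\sum_j\|a^THe_j\|^2_{L^4(\gamma)}\le\sqrt K\,3^kd^m.$$

The same bound holds for $H^T$.

The tensor $H_k(x)$ is a fixed linear combination of symmetrizations of $x^{\otimes(k-2j)}\otimes\Pi_W^{\otimes j}$. Hence $\|H\|_F=O(d^m)$ when $\|X\|\le2\sqrt d$. The complementary event has probability at most $\sqrt Ke^{-d/4}$. It occurs in the batch with exponentially small probability. By Cauchy–Schwarz and the last display, discarding it changes $\Theta_{A,k}$ by an exponentially small amount in operator norm.

The truncated summands have norm and matrix variance $O(d^m)$. The matrix Bernstein inequality [21, Theorem 1.6] bounds the probability of a deviation exceeding $\eta/2$ by $2d^m\exp(-\Omega(N\eta^2/d^m))$. This proves (7).

The outer cells have $P$-mass at most $\tau/2$, by Cauchy–Schwarz and the choice of $\Lambda$. By Hoeffding's inequality, we may also assume that the laws of the cell under $P$ and $\hat P$ are within $\tau/2$ in total variation. In particular, the check on the outer cells succeeds.

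### B.3 The loop halts

Let $f_b$ be the density of $P(X\in\cdot\,,B=b)$ with respect to $\gamma$, so that $\|f_0\|^2+\|f_1\|^2\le K$. In an orthonormal basis adapted to $V\oplus W$, expand $f_b=\sum_\beta\hat f_b(\beta)h_\beta$ in product Hermite polynomials. Let $|\beta|_W$ be the total degree in the coordinates of $W$, and define

$$\Phi(V)=\sum_{b,\beta}2^{-|\beta|_W}\hat f_b(\beta)^2\in[0,K].$$

This does not depend on the adapted basis, since rotations within $W$ preserve Hermite degree.

Take a unit $w\in W$ as one of the basis vectors, and let $\beta_w$ be the degree in that coordinate. Then

$$
\Phi(V+\mathbb Rw)-\Phi(V)\ge4^{-m}\,\mathrm{Inf}(w),\qquad\mathrm{Inf}(w):=\sum_b\ \sum_{\beta_w\ge1,\ |\beta|_W\le2m}\hat f_b(\beta)^2.\tag{8}
$$

In the standard orthonormal basis of symmetric tensors, the coordinates of $\Theta_{A,k}$ are $\langle f_{b_A},1_Ah_\beta\rangle$. Here $\beta$ is supported on $W$ with degree $k$, and $1_A$ denotes the indicator of the cube. Only coordinates with $\beta_w\ge1$ contribute to $\Theta_{A,k}[w]$. For each $b$, the functions $1_Ah_\beta/\sqrt{\gamma(A)}$ with $\beta_w\ge1$ and $|\beta|\le2m$ are orthonormal. They lie in the closed span of the Hermite polynomials appearing in $\mathrm{Inf}(w)$. Bessel's inequality gives

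$$\sum_{A,k}\|\Theta_{A,k}[w]\|_F^2/\gamma(A)\le\mathrm{Inf}(w),\qquad\text{and likewise}\quad\|\Theta_{A,k}\|_F^2\le K.\tag{9}$$

Drop the subscripts and write $L=\hat\Theta\Pi$, where $\Pi$ projects onto the retained right singular vectors. By (7) and Weyl's inequality, each retained singular value corresponds to one of $\Theta$ exceeding $\theta/2$. Hence $\operatorname{rank}\Pi\le4K/\theta^2$. Contraction with $w$ is multiplication on the left by a matrix of norm one, so

$$\|L[w]\|_F\le\|\Theta[w]\|_F+\|(\hat\Theta-\Theta)\Pi\|_F\le\|\Theta[w]\|_F+2\eta\sqrt K/\theta.$$

With (9) and the choice of $\eta$, this yields $\sqrt{\mathcal E(w)}\le\sqrt{\mathrm{Inf}(w)}+\tau/2$. By (8), each round that does not halt increases $\Phi$ by at least $4^{-m-1}\tau^2$. Since $\Phi\le K$, the loop halts within $t_\star$ rounds.

### B.4 Sharpness

Take any feasible point of (4). Construct $(X,Y)\sim Q_0$, conditionally independent of $(E,Z)$ given $A$, so that with probability at least $1-2\tau$ the cell $A$ is inner and contains $(X,B)$. Call this event $\mathcal G$. The conditional law of $Z$ given $(X,Y)$ is a mixture of laws with Gaussian moments, so $Z$ is an $m$-phantom.

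We show that $\{T\in I\}$ differs from some phantom slab with probability $O(\tau^{1/8})$, where the constant depends only on $m$ and $K$. This is immediate if $u=0$. Otherwise, rescale so that $\|u\|=1$. On $\mathcal G$, we have $T=u^TX+\sigma Z+E'$ with $|E'|\le2\tau$. Set $E'=0$ off $\mathcal G$.

- If $\sigma\ge\sqrt\tau$, the first $2m$ conditional moments of $Z+E'/\sigma$ are within $O(\sqrt\tau)$ of the Gaussian ones. Lemma 1 gives a phantom $Z'$ with $T=u^TX+\sigma Z'$ except with probability $O(\sqrt\tau)$.
- If $\sigma<\sqrt\tau$, Chebyshev's inequality gives $|T-u^TX|\le3\tau^{1/4}$ except with probability $O(\sqrt\tau)$. By Assumption 1, $u^TX$ lies within $3\tau^{1/4}$ of an endpoint of $I$ with probability $O(\tau^{1/8})$. So the slab $\{u^TX\in I\}$ suffices.

On $\mathcal G$ we also have $B=b_A$. By (5) and Lemma 2(b),

$$U\le\mathsf M_m+O(\tau^{1/8}/\delta)+\varepsilon/4\le\mathsf M_m+\varepsilon/2.$$

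This proves part (b).

### B.5 Running time and standardization

There are boundedly many matrices. Forming them costs $O(Nd^{2m})$, and their singular value decompositions, counted at the usual cubic cost, take $O(d^{3m})$.

In (4), only $2m+2$ integrals of each conditional law of $(E,Z)$ matter: its total mass, the $2m$ moments, and the probability that $T\in I$. By Carathéodory's theorem, each law may be taken to have boundedly many atoms. Whether (4) exceeds a given number is then a semialgebraic question of bounded size. Quantifier elimination decides it in boundedly many operations, and we ask it at each multiple of $\varepsilon/4$.

Now standardize by the mean and covariance of a separate batch, skipping this step if that covariance is singular. Neither $\mathrm{WC}$ nor $\mathrm{WC}_m$ changes. If $X$ is Gaussian and $m\ge2$, then with probability $1-e^{-\Omega(d)}$ the new law is $N(\mu,I_d+\Xi)$ with $\|\mu\|^2+\|\Xi\|_F^2=O(d^2/N)=o(1)$. Its density satisfies

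$$\int f^2d\gamma=\det(I_d-\Xi^2)^{-1/2}\exp\big(\mu^T(I_d-\Xi)^{-1}\mu\big)\le2,$$

so Assumption 1 holds with $K=2$. For $m=1$, the algorithm always has $U\le\min\{1,\hat P(B=1)/\delta\}+\varepsilon/4$, and Proposition 1(i) gives (b) directly. ∎

### B.6 Proof of Corollary 1

The map $q\mapsto\mathrm{WC}_m(C^{(q)};Q_0)$ is nondecreasing, and it increases by at most $Q_0(q'<S\le q)/\delta$ between $q'$ and $q$. It is therefore right-continuous, so the infimum defining $q^\star=q_m(\alpha-\varepsilon)$ is attained.

As candidate thresholds, take $-\infty$ and the scores of $\lceil8\log d/(\varepsilon\delta)\rceil$ held-out observations. With probability at least $1-d^{-2}$, some candidate $q'\le q^\star$ has $Q_0(q'<S\le q^\star)\le\varepsilon\delta/4$. That candidate has phantom coverage at least $1-\alpha+3\varepsilon/4$.

Run Algorithm 1 at accuracy $\varepsilon/4$ on each candidate. Return the smallest with $\widehat{\mathrm{WC}}\ge1-\alpha$, or $+\infty$ if there is none. Theorem 1 and a union bound give both claims. ∎

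## Appendix C. Proofs of the lower bounds

Work in the coordinates of Assumption 2. Write $\omega=(x,y)$, $\hat x=x/\|x\|$ and $\Omega=\{\|x\|\ge\sqrt d/2\}$. For independent copies $X,X'$, let $\zeta=\hat X^T\hat X'$ if both lie in $\Omega$, and $\zeta=0$ otherwise. Conditioning on $X'$ gives

$$\mathbb E|\zeta|^s\le(2Ks/\sqrt d)^s\qquad(s\ge1).\tag{10}$$

For $g\sim N(0,I_d)$, we repeatedly use the identity

$$\mathbb E_g[h_i(g^T\hat x)h_j(g^T\hat x')]=1\{i=j\}(\hat x^T\hat x')^j.\tag{11}$$

### C.1 Planting a phantom in a random direction

Suppose that, given $\omega$, the variable $Z$ has density $r(\omega,\cdot)\le\Gamma$ with respect to $N(0,1)$. For $u\in\mathbb R^d$ and a closed interval $I$, define

$$\phi_g(\omega)=1_\Omega(x)\big(r(\omega,g^T\hat x)-1\big),\qquad R_g=\{x:(u+g/\sqrt d)^Tx\in I\}.$$

**Lemma 3.** For every $\psi$ with values in $[0,1]$,

$$\mathbb E_g\Big|Q_0[(1+\phi_g)\psi1_{R_g}]-\mathbb E[\psi\,1\{u^TX+Z\in I\}]\Big|=O\big(\Gamma\omega_d+\Gamma\sqrt K\,d^{-1/4}\big).$$

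*Proof.* Restricting both terms to $\Omega$ costs $O(\omega_d)$. For fixed $x\in\Omega$, put $s=\|x\|/\sqrt d$ and $z=g^T\hat x\sim N(0,1)$. The events $\{u^Tx+sz\in I\}$ and $\{u^Tx+z\in I\}$ differ only if $z$ lies between $t$ and $t/s$ for an endpoint $t$ of $I-u^Tx$. This has probability $O(|\log s|)=O(|s-1|)$, uniformly in $t$. Replacing the first event by the second therefore costs $O(\Gamma\omega_d)$.

What remains is $Q_0[1_\Omega k(\omega,g^T\hat x)]$, where $k(\omega,z)=r(\omega,z)\psi(\omega)1\{u^Tx+z\in I\}\in[0,\Gamma]$. Its mean over $g$ is $\mathbb E[1_\Omega\psi1\{u^TX+Z\in I\}]$. Expanding $k$ in Hermite polynomials and using (11), its variance is at most $\Gamma^2\mathbb E|\zeta|$. Now apply (10). ∎

### C.2 Proof of Theorem 2

**The alternatives.** By Lemma 2, there is an event $F=\{u^TX+Z\in I\}$ with $\Psi(F)\ge\mathsf M_m-\varepsilon/4$, where $Z$ has Gaussian conditional moments to order $2m+1$ and density $r\le\Gamma$. The constant $\Gamma$ depends only on $m,\varepsilon,\delta$.

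Put $\varepsilon'=\min\{\varepsilon\delta/4,(1-\delta)/2\}$. If $\mathbb P(F)<\delta+\varepsilon'$, widen $I$ until equality holds. Then $\mathbb P(F)\ge\delta+\varepsilon'$ and $\mathbb E[\ell\mid F]\ge\mathsf M_m-\varepsilon/2$. Define

$$\frac{dQ_g}{dQ_0}=\frac{1+\phi_g}{1+Q_0\phi_g}.$$

Apply Lemma 3 with $\psi=1$ and $\psi=\ell$, and once more with $\psi=1$ and the interval $\mathbb R$. For large $d$, on a set of $g$ of Gaussian measure at least $1/2$,

$$Q_0\phi_g\ge-\tfrac12,\qquad Q_g(X\in R_g)\ge\delta,\qquad\mathbb E_{Q_g}[\ell\mid X\in R_g]\ge\mathsf M_m-\varepsilon.$$

Let $\pi$ be the law of $Q_g$ with $g$ conditioned on this set. This proves (a).

**Their correlations.** Let $g,g'$ be independent standard Gaussians, and put $\chi=Q_0[\phi_g\phi_{g'}]$ and $k=2m+2$. We claim that

$$\|\chi\|_{L^p}=O\big((p^2/d)^{m+1}\big)\quad\text{for integers }p\ge2\text{ with }8eKkp^2\le\sqrt d.\tag{12}$$

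Moment matching gives $\phi_g(\omega)=\sum_{j\ge k}r_j(\omega)h_j(g^T\hat x)$, where $r_j=0$ off $\Omega$ and $\sum_jr_j^2\le\Gamma$. Hence $\chi=\sum_{i,j\ge k}\chi_{ij}$ in $L^2$, where

$$\chi_{ij}=Q_0[r_ir_j\,h_i(g^T\hat x)\,h_j(g'^T\hat x)].$$

By (11), these polynomials are mutually orthogonal, and

$$\mathbb E\chi_{ij}^2=\mathbb E\big[r_i(\omega)r_i(\omega')r_j(\omega)r_j(\omega')\,\zeta^{i+j}\big].$$

Since $\sum_i|r_i(\omega)r_i(\omega')|\le\Gamma$ and $|\zeta|\le1$, inequality (10) gives, for every $s\ge1$,

$$\sum_{i+j\ge s}\mathbb E\chi_{ij}^2\le\Gamma^2(2Ks/\sqrt d)^s.\tag{13}$$

Split $\chi=\chi_{\rm low}+\chi_{\rm high}$ according to whether $i+j<kp$. By hypercontractivity and (13), the part of total degree $s$ has $L^p$ norm at most $\Gamma(2Kps/\sqrt d)^{s/2}$. For $2k\le s<kp$, consecutive bounds have ratio at most $(2eKkp^2/\sqrt d)^{1/2}\le1/2$. Therefore

$$\|\chi_{\rm low}\|_{L^p}\le2\Gamma(4Kkp/\sqrt d)^k.$$

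Because $|\chi|\le\Gamma^2$, we have $|\chi|\le|\chi_{\rm low}|+\min\{\Gamma^2,|\chi_{\rm high}|\}$. By (13) with $s=kp$, the last term has $L^p$ norm at most

$$\big(\Gamma^{2p-4}\,\mathbb E\chi_{\rm high}^2\big)^{1/p}\le\Gamma^2(2Kkp/\sqrt d)^k.$$

This proves (12).

Now let $\bar L_g=dQ_g/dQ_0-1=(\phi_g-Q_0\phi_g)/(1+Q_0\phi_g)$, and put

$$\mu_p=\big\|\mathbb E_\pi\bar L_g^{\otimes p}\big\|^2_{L^2(Q_0^p)}.$$

Centering each factor is an orthogonal projection, and the denominators are at least $1/2$. Thus $\mu_p\le4^p\,\mathbb E_{\pi\otimes\pi}|\chi|^p\le4^{p+1}\mathbb E|\chi|^p$. Since $c<1/8$, the bound (12) applies to $2\le p\le2d^c+2$, and also controls $p=1$. Using $n\le d^{m+1-\kappa}$, we obtain

$$n^p\mu_p\le\vartheta^p\quad(1\le p\le2d^c+2),\qquad\text{where }\vartheta=O(d^{-\kappa/2}).\tag{14}$$

**Queries.** Take an even $p\in[2d^c,2d^c+2]$. For $|\psi|\le1$,

$$\mathbb E_\pi(Q\psi-Q_0\psi)^p=\big\langle\mathbb E_\pi\bar L_g^{\otimes p},\psi^{\otimes p}\big\rangle\le\sqrt{\mu_p}.$$

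By Markov's inequality and (14), the probability in (b) is at most $\vartheta^{p/2}\le e^{-2d^c}$.

**Low-order statistics.** The likelihood ratio of $\mathbb E_\pi Q^n$ with respect to $Q_0^n$ is

$$\sum_{\mathcal S\subset[n]}\mathbb E_\pi\prod_{i\in\mathcal S}\bar L_g(\omega_i).$$

Its terms are mutually orthogonal. Those with $|\mathcal S|>d^c$ are orthogonal to every statistic of order at most $d^c$. The remaining nonconstant terms have total squared norm

$$\sum_{1\le p\le d^c}\binom np\mu_p\le2\vartheta\le d^{-2c}.$$

Cauchy–Schwarz gives (c). ∎

### C.3 Proof of Corollary 2

Let $\pi$ be any prior supplied by Theorem 2. For each value of the procedure's random seed, exact answers under $Q_0$ determine its queries. By Theorem 2(b), a union bound and Fubini's theorem, there is an alternative $Q$ for which all these answers are within tolerance, except with probability $e^{-d^c}$ over the seed. Let the oracle for $Q$ return $Q_0\psi$ whenever this is allowed. The outputs under $Q$ and $Q_0$ then agree except with probability $e^{-d^c}$.

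For (a), choose $\pi$ for the random set $\hat C$ produced under $Q_0$. Validity under $Q$ gives

$$1-\alpha\le\mathrm{WC}(\hat C;Q)+e^{-d^c}\le\mathrm{WC}_m(\hat C;Q_0)+\varepsilon+e^{-d^c}.$$

For (b), fix $q<q_m(\alpha+\varepsilon)$ and choose $\pi$ for $C^{(q)}$. Then $\mathrm{WC}(C^{(q)};Q)<1-\alpha$, so any output $\hat q\le q$ is a failure under $Q$. Hence $\mathbb P_{Q_0}(\hat q\le q)\le\beta+e^{-d^c}$. Let $q$ increase to $q_m(\alpha+\varepsilon)$. ∎

### C.4 Proof of Proposition 2

The first inequality holds by definition. For the second, take a nearly optimal phantom slab. If $\sigma=0$, it is an ordinary slab. Otherwise, rescale to $\sigma=1$ and replace $Z$ by an independent standard Gaussian. This changes the slab's conditional probability given $(X,Y)$ by at most $\Delta_m$, and so changes $\Psi$ by at most $2\Delta_m/\delta$.

Widen the interval as in Appendix C.2, and apply Lemma 3 with $r\equiv1$, so that $\phi_g=0$. For large $d$, some $R_g$ has $Q_0$-mass at least $\delta$ and miscoverage at least $\mathsf M_m-2\Delta_m/\delta-\varepsilon$. Since $\varepsilon>0$ is arbitrary, the result follows. ∎
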